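# Order-optimal elevation patterns for the equal-order coherence of spherical harmonics and Wigner D-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual coherence of a sensing matrix on the sphere or the rotation group is at least the coherence among its columns of equal orders, and the latter depends only on the elevation samples. Bangun, Behboodi and Mathar studied this bound for one regular grid. We determine its smallest value over all patterns of $m$ elevations, up to absolute constants. Let $B$ be the bandwidth and $c_0$ a small absolute constant. For spherical harmonics and $B\le m\le c_0B^2$, the optimum has order $B^{1/5}m^{-3/5}$. The regular grid misses it by a factor of order at least $(B^2/m)^{2/5}$. For Wigner D-functions and $B\log B\le m\le c_0B^2$, the optimum has order $B/m$. The second upper bound comes from $m$ nodes whose Legendre sums of every positive degree are bounded by one absolute constant. The lower bounds rest on a stable form of Bernstein's obstruction to equal-weight quadrature.

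## 1 Introduction

Recovering a band-limited signal on $\mathbb S^2$ or $\mathrm{SO}(3)$ from point measurements leads to a matrix of sampled spherical harmonics or Wigner D-functions. When the points are prescribed, as in antenna measurements, this matrix is commonly assessed by its mutual coherence.

Bangun, Behboodi and Mathar [1, 2] observed that azimuth and polarization cancel from the inner product of two columns with equal orders. The elevations alone therefore impose a lower bound on the coherence, which we call the *equal-order coherence*. They considered the grid
$$\cos\theta_p=\frac{2p-m-1}{m-1},\qquad p=1,\dots,m. \tag{1}$$
The main theorem of [1] states that, for $m\ge (B+2)^2/10+1$, the largest unnormalized equal-order inner product belongs to the Legendre polynomials of degrees $B-1$ and $B-3$. The resulting bound has order $B/m$ and is proposed there as the target for pattern design.

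In this work we ask how far that target can be lowered by choosing other elevations. Once $m$ exceeds a large multiple of $B^2$, classical quadrature rules lower it to zero. Below a small multiple of $B^2$ this is impossible, and the two domains behave differently. On the sphere it pays to leave both polar caps empty. On the rotation group some basis functions concentrate at the poles, so samples are needed there.

### 1.1 Related Works

The closest works are [1, 2]. Numerical optimization of all three angles is studied in [3]. The Welch bound [4] holds for every matrix with $m$ rows, but never exceeds $m^{-1/2}$. We know of no earlier result on the optimal order of the equal-order coherence.

The case of zero error belongs to the theory of equal-weight quadrature. Bernstein [5] proved that exactness in degree $t$ requires order $t^2$ nodes and that this order suffices. Kuijlaars [6] and Gilboa and Peled [7] extended this to other weights. The lower bound argument locates a node near an endpoint and then limits its weight. We adapt this idea to a setting where orthogonality is approximate and the column norms are unknown. Equal-weight rules that minimize a moment error have also been studied, see [8].

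Our constructions use jittered sampling, familiar from discrepancy theory [9], and Spencer's partial coloring method [10] in the form of Lovett and Meka [11]. We rely on the pointwise estimates of Casarino, Ciatti and Martini [12], which refine those of [13].

### 1.2 Summary of Contributions

- On the sphere, we prove matching bounds of order $B^{1/5}m^{-3/5}$ for $B\le m\le c_0B^2$. If $B^2/m$ is large, every order-optimal pattern has its outermost node at a distance of this same order from a pole.
- We construct $m$ nodes whose Legendre sums are bounded in all positive degrees. For the grid (1), such a bound is given in [1] up to degree about $\sqrt{10m}$.
- On the rotation group, these nodes give equal-order coherence $O(B/m)$ at every bandwidth. We prove that this order is optimal for $B\log B\le m\le c_0B^2$.

### 1.3 Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Logarithms are natural and $B\ge2$. Throughout,
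$$x=\cos\theta,\qquad s=\sin\theta,\qquad u=\frac{1-x}2,\qquad R=\frac{B^2}{m},\qquad \delta=B^{1/5}m^{-3/5}.$$
A prime on a function denotes $d/dx$. We often use
$$B\delta=R^{3/5},\qquad m\delta=\sqrt m\,R^{1/10}=B(B\delta)^{-2/3}. \tag{2}$$

## 2 Definitions and Problem Formulation

### 2.1 Wigner D-functions

We follow the conventions of [1]. The Wigner D-function of degree $l$ and orders $|k|,|n|\le l$ is a constant multiple of $e^{-\mathrm ik\phi}d_l^{k,n}(\cos\theta)e^{-\mathrm in\chi}$, where $d_l^{k,n}$ is real and $|d_l^{k,n}|\le1$. For fixed orders, the functions
$$y_l^{k,n}=\sqrt{2l+1}\,d_l^{k,n}$$
are orthonormal for $dx/2$ on $[-1,1]$. Spherical harmonics correspond to $n=0$, and we then write $d_l^k$ and $y_l^k$. These functions are even or odd, $d_l^{-k}=\pm d_l^k$, and $d_l^0$ is the Legendre polynomial $P_l$. The known results (S1)–(S9) used below are stated in Section 9.

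### 2.2 Problem Formulation

An elevation pattern is a list $X=(x_1,\dots,x_m)$ in $[-1,1]$. Put $\langle f,g\rangle_X=\sum_pf(x_p)g(x_p)$ and $\|f\|_X^2=\langle f,f\rangle_X$. Define
$$\mu_{\rm rot}(X)=\max_{|k|,|n|\le l<l'<B}\frac{|\langle d_l^{k,n},d_{l'}^{k,n}\rangle_X|}{\|d_l^{k,n}\|_X\|d_{l'}^{k,n}\|_X},$$
and let $\mu_{\rm sph}(X)$ be the same maximum with $n=0$. A quotient with zero denominator counts as $1$.

Whatever the remaining angles, these quantities are lower bounds for the mutual coherence of the sensing matrix. Our problem is to minimize them over $X$.

### 2.3 Products and Gram Matrices

The expansion in Wigner 3j symbols used in [1] reads
$$d_l^{k,n}d_{l'}^{k,n}=\sum_{L=|l-l'|}^{l+l'}\alpha_LP_L,\qquad \alpha_L=\pm(2L+1)\begin{pmatrix}l&l'&L\\-k&k&0\end{pmatrix}\begin{pmatrix}l&l'&L\\-n&n&0\end{pmatrix}.$$
Orthogonality of the symbols and the Cauchy–Schwarz inequality give $\sum_L|\alpha_L|\le1$. Hence
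$$\Big|\langle d_l^{k,n},d_{l'}^{k,n}\rangle_X-\frac{m\,\mathbf 1_{l=l'}}{2l+1}\Big|\le\sup_{L\ge1}\Big|\sum_pP_L(x_p)\Big|. \tag{3}$$

Suppose that columns $f_l$, $l\in I$, have pairwise normalized inner products at most $\mu<1$ in modulus. By Gershgorin's theorem, their normalized Gram matrix has eigenvalues within $(|I|-1)\mu$ of $1$. The norm of a row is at most the operator norm, so every node satisfies
$$\sum_{l\in I}\frac{f_l(x_p)^2}{\|f_l\|_X^2}\le1+|I|\mu. \tag{4}$$

## 3 Main Results

Let $c_0>0$ be a sufficiently small absolute constant.

**Theorem 1 (sphere).**

(a) If $B\le m\le B^2$, some pattern of $m$ elevations has $\mu_{\rm sph}(X)\lesssim B^{1/5}m^{-3/5}$.

(b) If $B\le m\le c_0B^2$, every pattern of $m$ elevations has $\mu_{\rm sph}(X)\gtrsim B^{1/5}m^{-3/5}$.

(c) For each $\varepsilon>0$ there is $c(\varepsilon)>0$ with the following property. If $B\le m\le c(\varepsilon)B^2$ and $\mu_{\rm sph}(X)\le\varepsilon\delta$, then
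$$\varepsilon^{-3/2}\delta\lesssim\min_p\sin\theta_p\lesssim\varepsilon\delta .$$

The exponents come from two competing costs. An empty polar cap of radius $\vartheta$ causes an error of order $\vartheta$. A node at distance $\vartheta$ from a pole lies on the peak of some associated Legendre functions and causes an error of order $(B/m)(B\vartheta)^{-2/3}$. The two agree at $\vartheta=\delta$.

**Theorem 2 (rotation group).**

(a) There is an absolute constant $C_0$ such that, for every $m$, some pattern satisfies
$$\Big|\sum_{p=1}^mP_L(x_p)\Big|\le C_0\qquad\text{for all }L\ge1. \tag{5}$$
This pattern has $\mu_{\rm rot}(X)\le4C_0B/m$ at every bandwidth $B$.

(b) If $B\log B\le m\le c_0B^2$, every pattern of $m$ elevations has $\mu_{\rm rot}(X)\gtrsim B/m$.

In their respective ranges, the two lower bounds apply to the full mutual coherence of every sampling pattern. They exceed the Welch scale $m^{-1/2}$ by factors of order $R^{1/10}$ and $R^{1/2}$.

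**Remark 1.** Take the grid (1) and $B\le m\le c_0B^2$. By (S2), $\|P_l\|_X^2\lesssim m/B$ for $B/2\le l<B$. Applying (4) at the node $x=1$ gives $R\lesssim1+B\mu_{\rm sph}$, so $\mu_{\rm sph}\gtrsim B/m=R^{2/5}\delta$. Theorem 1(a) thus improves on this grid by a factor of order at least $R^{2/5}$.

**Remark 2.** An upper restriction on $m$ is necessary. For a large constant $C$ and every $m\ge CB^2$, there is an equal-weight quadrature with $m$ nodes that is exact in degree $2B-2$ [7, Theorem 1.1]. Its nodes have $\mu_{\rm sph}=\mu_{\rm rot}=0$.

The next two sections state the ingredients. Their proofs are given in Section 8.

## 4 Finite Sums over Cells

Both constructions choose one node $x_p$ from each of several closed intervals $\Delta_p$ of common length $h$, called cells. The error of such a choice is
$$E(f)=\sum_p\Big(f(x_p)-\frac1h\int_{\Delta_p}f\,dx\Big).$$

**Lemma 1.** Consider at most $\nu$ cells and finitely many $C^1$ functions $f_1,f_2,\dots$ with $|f_i|\le A_i$ and $h|f_i'|\le A_i\omega_i$ on the cells. The nodes can be chosen so that, for all $i$,
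$$|E(f_i)|\lesssim A_i\log(1+\omega_i)\sqrt{\nu\log(2+i/\nu)}.$$

We group the cells by their distance from a pole. For $m^{-1/2}\lesssim\vartheta\le1$, a *zone of radius $\vartheta$* is a family of consecutive cells of length $h\asymp1/m$ on which $s\asymp\vartheta$ and $1-x\asymp\vartheta^2$. It has $O(T)$ cells, where $T=m\vartheta^2\gtrsim1$.

**Proposition 1.** Fix a zone and an integer $L_0$, and put $\omega_L=L/(m\vartheta)$. The nodes can be chosen so that, for all $1\le L\le L_0$,
$$|E(P_L)|\lesssim\begin{cases}(L\vartheta)^{1/2},&L\vartheta<2,\\ \min(\omega_L^{1/2},\omega_L^{-1/4}),&L\vartheta\ge2.\end{cases}$$

**Proposition 2.** Let $m\le B^2$, and fix a zone on which $x>0$ and $s\le\vartheta\le1/4$. The nodes can be chosen so that, for all $0\le k\le l,l'<B$,
$$|E(y_l^ky_{l'}^k)|\lesssim B(B\vartheta)^{-2/3}+\sqrt m\,\min\big(1,\sqrt{R/T}\big)\log(2+RT).$$

## 5 Inequalities for Wigner d-functions

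We begin with pointwise upper bounds.

**Lemma 2.** Let $0\le k\le l<B$ and $y=y_l^k$.

(a) If $s\le1/4$, then $y^2\lesssim B(1+Bs)^{-2/3}$.

(b) $\int_{\{s\le t\}}y^2\,dx\lesssim t$ for all $t>0$.

(c) $s^2|y'|\lesssim B$.

(d) $k|d_l^k|\le ls$. If $l>k$ and $x\ge0$, then $|d_l^k-d_{l-1}^k|\lesssim s$.

The next lemma shows that a node cannot avoid the peaks in (a). At every elevation they are reached, on average, by many degrees with a common order.

**Lemma 3.** Fix $x\in[-1,1]$ and put $\kappa=1+Bs$ and $H=B\kappa^{-2/3}$. There are an order $0\le k\lesssim\kappa$ and a set $I\subset[B/2,B)$ of degrees $l\ge k$ such that
$$|I|\lesssim H,\qquad\sum_{l\in I}y_l^k(x)^2\gtrsim H^2.$$

The following is our stable form of Bernstein's argument. It assumes nothing about the sizes of the column norms.

**Lemma 4.** There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $B\ge20$ and $0\le k\le B/2$. Let $J$ be an integer with $\log B\le J\le B/5$, and put $\Lambda=J(k+J)$. Suppose that the columns $d_l^{k,k}$, $k\le l<B$, have pairwise normalized inner products at most $c_1/J$ in modulus. Then

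(a) $\min_pu_p\le C_1/\Lambda$;

(b) $\#\{p:u_p\le t\}\lesssim t\,\|y_k^{k,k}\|_X^2$ whenever $1/\Lambda\le t\le1/(6(k+1))$.

For $k=0$ the squared norm in (b) equals $m$. For other orders it is controlled by the coherence.

**Lemma 5.** There is an absolute constant $C$ such that $\|y_k^{k,k}\|_X^2\lesssim mB^{C\mu_{\rm rot}(X)}$ for $0\le k<B$.

## 6 Conclusions and Future Works

We have found the smallest order of the equal-order coherence for $B\le m\le c_0B^2$ on the sphere and for $B\log B\le m\le c_0B^2$ on the rotation group. The order $B/m$ can be improved by a power of $B^2/m$ in the first case and cannot be improved in the second.

Our upper bounds concern equal orders only. We make no claim that azimuths and polarizations can bring the full coherence down to the same level. We have not determined sharp constants or the optimum for smaller $m$. It would also be useful to have a closed formula for nodes satisfying (5).

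## 7 Proofs of Main Theorems

### 7.1 Proof of Theorem 1

**Part (a).** We have $m^{-1/2}\le\delta\le B^{-2/5}$. The claim is trivial for bounded $B$, so assume that $B$ is large. Divide $[-\cos\delta,\cos\delta]$ into $m$ equal cells. For $F=y_l^ky_{l'}^k$, Lemma 2(b) and the Cauchy–Schwarz inequality give
$$\frac1{mh}\int_{-\cos\delta}^{\cos\delta}F\,dx=\mathbf 1_{l=l'}+O(\delta).$$
It suffices to choose nodes with $|E(F)|\lesssim m\delta$ for all such $F$. Indeed, then $m^{-1}\langle y_l^k,y_{l'}^k\rangle_X=\mathbf 1_{l=l'}+O(\delta)$.

On each cell, $s\ge\sin\delta$ and $s^2$ varies by at most $4/m\le4\delta^2$. Thus $s$ varies by a bounded factor. For dyadic $\vartheta\le1/4$, the northern cells with $\vartheta/2<\max s\le\vartheta$ form a zone, and $\vartheta\gtrsim\delta$ if this zone is nonempty. Apply Proposition 2 to each of these zones, and by parity to the southern ones. The values of $T$ form a geometric progression. By (2), the total error is at most a constant times
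$$B(B\delta)^{-2/3}+\sqrt m\log^2(2+R)\lesssim m\delta.$$

On the remaining cells $s\gtrsim1$, so Lemma 2(c) gives $(F')^2\lesssim B^2\big((y_l^k)^2+(y_{l'}^k)^2\big)$. The oscillations of $F$ on these cells therefore satisfy
$$\sum_p(\operatorname{osc}_{\Delta_p}F)^2\le h\sum_p\int_{\Delta_p}(F')^2\,dx\lesssim R.$$
Choose their nodes independently and uniformly. By (S9) and a union bound over at most $B^3$ products, some choice has all errors $O(\sqrt{R\log B})$. Since $R\le B\le m$, this is $O(\sqrt m\,R^{1/10})=O(m\delta)$.

**Part (c).** Put $\eta=\varepsilon\delta$. Both $B$ and $R$ are at least $1/c(\varepsilon)$, and
$$B\eta=\varepsilon R^{3/5},\qquad\eta\le\varepsilon B^{-2/5},\qquad m\eta^3\le\varepsilon^3B^{-1/5}.$$
By decreasing $c(\varepsilon)$, we can make $B\eta$ as large as needed, and $\eta\log B$ and $m\eta^3$ as small as needed. The implied constants below do not depend on $\varepsilon$.

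Apply Lemma 4 with $k=0$ and $J=\lfloor c_1/\eta\rfloor$ to both $X$ and $-X$. Since $s^2=4u(1-u)$, we obtain
$$s_*:=\min_ps_p\lesssim\eta,\qquad\#\{p:s_p\le t\}\lesssim mt^2\quad(t\ge\eta). \tag{6}$$
Here the count is trivial when $t$ is bounded away from zero.

Apply Lemma 3 at a node attaining $s_*$, and let $\kappa,H,k,I$ be as there. Then $\kappa\lesssim B\eta$. For $l\in I$, the number $b=k/(l+\frac12)$ is therefore at most $C_2\eta\le1/8$, with an absolute $C_2\ge1$.

We next bound $\|y_l^k\|_X^2$ for $l\in I$. At nodes with $s_p>2C_2\eta$, estimate (S1) gives $y_l^k(x_p)^2\lesssim1/s_p$. By (6) and a dyadic decomposition, these nodes contribute $O(m)$. There are $O(m\eta^2)$ other nodes. Each contributes $O(H)$, by Lemma 2(a) and the minimality of $s_*$. Hence $\|y_l^k\|_X^2\lesssim m(1+\eta^2H)$, and (4) yields
$$\frac{H^2}{m(1+\eta^2H)}\lesssim1+H\eta.$$

Since $H\eta\gtrsim(B\eta)^{1/3}\ge1$, it follows that $H\lesssim m\eta+m\eta^3H$. The last term can be absorbed, so $H\lesssim\varepsilon m\delta$. By (2), this means
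$$1+Bs_*=\kappa\gtrsim\varepsilon^{-3/2}B\delta.$$
The right side is large when $c(\varepsilon)$ is small. Thus $s_*\gtrsim\varepsilon^{-3/2}\delta$, which together with (6) proves (c).

**Part (b).** The two inequalities in (c) are incompatible when $\varepsilon$ is a sufficiently small absolute constant. Take $c_0\le c(\varepsilon)$ for that $\varepsilon$. ∎

### 7.2 Proof of Theorem 2

**Part (a).** Assume $m\ge3$, since (5) is otherwise trivial. By compactness of $[-1,1]^m$, it is enough to prove (5) for $L\le L_0$ with a constant independent of $L_0$.

Divide $[-1,1]$ into $m$ equal cells, numbered from $x=1$. As $\int P_L\,dx=0$, the sum in (5) equals $E(P_L)$. The two end cells contribute at most $4$. For $\nu=1,2,4,\dots$, the cells with $\nu<p\le\min(2\nu,\lceil m/2\rceil)$ form a zone of radius $\vartheta=\sqrt{\nu/m}$. Apply Proposition 1 to each zone, and treat the southern cells by reflection.

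For fixed $L$, both $L\vartheta$ and $\omega_L$ run through geometric progressions as the zone varies. The bounds in Proposition 1 therefore have an absolutely bounded sum. This proves (5).

If $m\ge4C_0B$, then (3) bounds every off-diagonal inner product by $C_0$ and gives $\|d_l^{k,n}\|_X^2\ge m/(4B)$. Hence $\mu_{\rm rot}\le4C_0B/m$. For smaller $m$ this follows from $\mu_{\rm rot}\le1$.

**Part (b).** Let $K\ge6C_1$ be a constant to be chosen, and take $c_0\le\min(1/20,1/(10K))$. Suppose that $\mu_{\rm rot}\le c_1B/(2Km)$. Put $k=\lfloor B/2\rfloor$ and $J=\lceil Km/B\rceil$. Then
$$\log B\le J\le2Km/B\le B/5,\qquad\mu_{\rm rot}\le c_1/J\le1/\log B.$$
Lemma 5 gives $\|y_k^{k,k}\|_X^2\lesssim m$. By Lemma 4(a), some node has $u_p\le t:=C_1/\Lambda$. Since $J\ge6C_1$, this $t$ is admissible in Lemma 4(b). Therefore
$$1\lesssim\frac m\Lambda\le\frac{2m}{JB}\le\frac2K,$$
with an implied constant independent of $K$. This is a contradiction for large $K$. ∎

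## 8 Proofs of Lemmas and Propositions

### 8.1 Proofs for Section 4

**Proof of Lemma 1.** We first show that finitely many vectors $v_1,v_2,\dots\in[-1,1]^\nu$ admit signs $\sigma\in\{\pm1\}^\nu$ with
$$|\langle v_i,\sigma\rangle|\lesssim\sqrt{\nu\log(2+i/\nu)}. \tag{7}$$
Start at the origin. When $r$ coordinates have not yet reached $\pm1$, apply (S8) to them with $\lambda_i^2=32\log(16+i/r)$. This is allowed because $\sum_{i\ge1}(16+i/r)^{-2}\le r/16$. The $i$-th inner product changes by at most $\sqrt{32r\log(16+i/r)}$, and $r$ is at least halved. This bound is increasing in $r$, so summing it over $r=\nu,\nu/2,\nu/4,\dots$ proves (7).

Now bisect the cells repeatedly. At stage $j\ge0$, each cell contains a current interval of length $2^{-j}h$. The averages of $f_i$ over its two halves differ from the average over the interval by $\pm v_{i,p}$, where
$$|v_{i,p}|\le A_i\min(1,2^{-j}\omega_i).$$
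Select the halves by (7), after rescaling each vector and padding it with zeros if necessary. The intervals shrink to the desired nodes. Adding the changes and using $\sum_{j\ge0}\min(1,2^{-j}\omega)\lesssim\log(1+\omega)$ completes the proof. ∎

**Proof of Proposition 1.** Put $A_L=(L\vartheta)^{-1/2}=(\omega_LT)^{-1/2}$. By (S2) and (S6), on the zone,
$$\begin{aligned}|P_L|&\lesssim A_L,&h|P_L'|&\lesssim\omega_LA_L,\\ |P_L-P_{L-1}|&\lesssim\vartheta A_L,&\quad h|P_L'-P_{L-1}'|&\lesssim\vartheta\omega_LA_L.\end{aligned} \tag{8}$$
Every choice of nodes thus has $|E(P_L)|\lesssim T\omega_LA_L=(L\vartheta)^{1/2}$. This settles the first case.

Let $q$ be the power of two in $[1/\vartheta,2/\vartheta)$. For $q\le L\le L_0$, put $t_L=\gcd(L,q)/q$ and
$$g_L=\begin{cases}P_L,&t_L=1,\\P_L-P_{L-qt_L},&t_L<1.\end{cases}$$
The step $L\mapsto L-qt_L$ at least doubles $t_L$, and repeating it leads to $q\lfloor L/q\rfloor\ge L/2$. Hence $P_L$ is a sum of functions $g_j$ with $L/2\le j\le L$ and distinct dyadic values $t_j$. From (8),
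$$|g_L|\lesssim t_LA_L,\qquad h|g_L'|\lesssim t_LA_L\omega_L.$$

List the $g_L$ by increasing value of $L/(qt_L^2)$. For a given dyadic $t$, at most $rt$ indices have $t_L=t$ and value at most $r$, because they are multiples of $qt$ not exceeding $rqt^2$. The position of $g_L$ in the list is therefore at most $2L/(qt_L^2)\lesssim\omega_LT/t_L^2$. Lemma 1 with $\nu\asymp T$ gives nodes for which
$$|E(g_L)|\lesssim t_L\,\omega_L^{-1/2}\log(1+\omega_L)\sqrt{\log(2+\omega_L/t_L^2)}.$$
Summing over the distinct values $t_j$, we find for $L\ge q$ that
$$|E(P_L)|\lesssim\omega_L^{-1/2}\log(1+\omega_L)\sqrt{\log(2+\omega_L)}\lesssim\min(\omega_L^{1/2},\omega_L^{-1/4}).\qquad∎$$

**Proof of Proposition 2.** Choose the nodes independently and uniformly in their cells. Put $\omega=\min(1,B/(m\vartheta))=\min(1,\sqrt{R/T})$.

First fix $F=y_l^ky_{l'}^k$. Let $\mathcal Y$ consist of the at most six functions $y_j^i$ with $j\in\{l,l'\}$ and $|i-k|\le1$. By (S4),
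$$|F|+\frac sB|F'|\lesssim\sum_{y\in\mathcal Y}y^2,\qquad\text{so}\qquad\operatorname{osc}_{\Delta_p}F\lesssim\omega\sum_{y\in\mathcal Y}\sup_{\Delta_p}y^2.$$
The map $x\mapsto s^2$ sends the cells to consecutive intervals of length $\asymp1/m$. Call a cell exceptional if its image is within $1/m$ of $b^2$, where $b$ is the parameter in (S1) of some $y\in\mathcal Y$. There are $O(1)$ exceptional cells. By Lemma 2(a), they contribute $O(B(B\vartheta)^{-2/3})$ to $E(F)$ for every choice of nodes.

On the other cells, (S1) gives
$$\sum_p(\operatorname{osc}_{\Delta_p}F)^2\lesssim\omega^2\sum_{1\le j\lesssim T}\frac mj\lesssim\omega^2m\log(2+T).$$
By (S9), with probability at least $1-2e^{-2t^2}$,
$$|E(F)|\lesssim B(B\vartheta)^{-2/3}+t\omega\sqrt{m\log(2+T)}. \tag{9}$$

A union bound over all products would cost $\sqrt{\log B}$, so we first reduce their number. Put $\zeta=R^{-1/2}(2+T)^{-2}$. If $k>B\vartheta/\zeta$, Lemma 2(d) gives $|F|\le2B\zeta$ on the zone. For each other $k$, the functions $g_l=y_l^k/\sqrt{2B}$ satisfy $|g_l|\le1$. By Lemma 2(d), their suprema over the zone obey
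$$\sum_{k<l<B}\sup|g_l-g_{l-1}|\lesssim1+B\vartheta.$$
They therefore split into $O((1+B\vartheta)/\zeta)$ classes of diameter at most $\zeta$.

Consequently there is a family of $O\big(((1+B\vartheta)/\zeta)^3\big)$ products such that every product is within $O(B\zeta)$ of zero or of a member of the family. Since $B\vartheta=\sqrt{RT}$, some choice of nodes satisfies (9) on the whole family with $t\asymp\sqrt{\log(2+RT)}$. Passing to an arbitrary product adds $O(TB\zeta)=O(\sqrt m/T)=O(\omega\sqrt m)$. ∎

### 8.2 Proofs for Section 5

**Proof of Lemma 2.** Let $b$ and $\gamma$ be as in (S1).

(a) If $b>1/2$, then $y^2\lesssim1$. If $s/2\le b\le1/2$, then $\gamma\gtrsim(1+ls)^{4/3}/(1+l)^2$. If $b<s/2$, then $\gamma+|s^2-b^2|\gtrsim(1+ls)^2/(1+l)^2$. In every case $y^2\lesssim(1+l)(1+ls)^{-2/3}$, and this expression increases with $l$.

(b) For $t\le1/2$, substitute $z=s^2$ and use $\int_0^{t^2}|z-b^2|^{-1/2}dz\lesssim t$. For larger $t$, use $\int y^2dx=2$.

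(c) We use a Sonin function. Put $w=s^2y'$ and $Q=l(l+1)s^2-k^2$. The associated Legendre equation is $s^2w'=-Qy$, so
$$(w^2+Qy^2)'=-2l(l+1)xy^2.$$
The function $w^2+Qy^2$ vanishes at $x=1$ and is therefore $O(B^2)$. Moreover $Q=(l+\frac12)^2(s^2-b^2)-s^2/4$. By (S1) and $y^2\le2B$, we have $|Q|y^2\lesssim B^2$. Hence $|w|\lesssim B$.

(d) Differentiating (S3) twice at $\sigma=0$ gives $\sum_jj^2(d_l^j)^2=\frac12l(l+1)s^2$, which proves the first claim. By (S5),
$$|d_l^k-d_{l-1}^k|\le\frac kl|d_{l-1}^k|+(1-x)+\frac{s^2}l|(d_l^k)'|.$$
The first two terms are at most $s$ each. The third is at most $2s$ by (S4). ∎

**Proof of Lemma 3.** Fix $l\in[B/2,B)$. By (S3), the numbers $d_l^j(x)^2$ are the probabilities of an integer random variable $\xi$, and
$$\mathbb Ee^{\sigma\xi}=P_l(\cosh\tau),\qquad\sinh(\tau/2)=s\sinh(\sigma/2).$$
For $0\le\sigma\le3$ we have $\tau\asymp s\sigma$ and $\tau=s\sigma+O(s\sigma^3)$. Laplace's integral for $P_l$ gives
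$$P_l(\cosh\tau)=\frac{e^{l\tau}}\pi\int_0^\pi\big(1-(1-e^{-2\tau})\sin^2\tfrac\psi2\big)^l\,d\psi\asymp\frac{e^{l\tau}}{\sqrt{1+l\tau}}.$$

Take $\sigma=r\kappa^{-1/3}$ with $r=1,2,3$. Then $ls\sigma^3\lesssim1$ and $1+l\tau\asymp\kappa^{2/3}$. The variable $Z=(\xi-ls)\kappa^{-1/3}$ thus satisfies
$$\mathbb Ee^{rZ}\asymp\kappa^{-1/3},\qquad r=1,2,3.$$
Since $e^{2Z}\mathbf 1_{|Z|>D}\le e^{-D}(e^Z+e^{3Z})$, a large absolute constant $D$ gives $\mathbb P(|Z|\le D)\gtrsim\kappa^{-1/3}$. Summing over $l$,
$$\sum_{B/2\le l<B}\ \sum_{|j-ls|\le D\kappa^{1/3}}y_l^j(x)^2\gtrsim B^2\kappa^{-1/3}.$$

Only orders with $|j|\lesssim\kappa$ occur. One of them therefore contributes at least a constant times $B^2\kappa^{-4/3}=H^2$. Let $k=|j|$ for this order, and let $I$ be the set of degrees occurring with it. If $Bs\le1$, then $|I|\le B\lesssim H$. Otherwise $|I|\le1+2D\kappa^{1/3}/s\lesssim H$. ∎

**Proof of Lemma 4.** We omit the superscripts $k,k$ and put $\mu=c_1/J$.

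*Step 1: the norms are comparable.* Write (S7) as
$$uy_l=-a_{l+1}y_{l+1}+e_ly_l-a_ly_{l-1},\qquad e_l=\frac{\beta_l+\beta_{l+1}}{2l+1},$$
where $a_k=0$ and $a_l=\beta_l/\sqrt{4l^2-1}\asymp(l-k)/l$ for $l>k$. Thus $a_l,a_{l+2},e_l,e_{l+1}\lesssim a_{l+1}$ and $a_{l+1}\gtrsim1/B$.

Let $N_l=\|y_l\|_X^2$, $M_l=\max_{k\le j\le l}N_j$ and $\rho_l=M_{l+1}/M_l$. The recurrence gives $\rho_l\lesssim B^2$. Expand both sides of $\langle uy_l,y_{l+1}\rangle_X=\langle y_l,uy_{l+1}\rangle_X$. The diagonal terms are $-a_{l+1}N_{l+1}$ and $-a_{l+1}N_l$, and the hypothesis bounds all the others. Hence
$$|N_{l+1}-N_l|\le C\mu\sqrt{M_lM_{l+2}}=C\mu M_l\sqrt{\rho_l\rho_{l+1}},\qquad k\le l\le B-3. \tag{10}$$

Take $c_1$ so small that $C\mu\le1/5$. Then $\rho_l\le1+(\rho_l+\rho_{l+1})/10$, that is, $\rho_l\le(10+\rho_{l+1})/9$. Since $k+2J\le B-2$, we may iterate this $J$ times from any $l\le k+J$. As $9^{-J}\le B^{-2}$, we obtain $\rho_l\lesssim1$ for these $l$.

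Now (10) gives $|N_{l+1}-N_l|\lesssim\mu M_l$ for $l<k+J$. After decreasing $c_1=\mu J$ further, it follows that $|N_l-N_k|\le N_k/2$ for $l\le k+J$. By Gershgorin's theorem, for all real coefficients,
$$\Big\|\sum_{l=k}^{k+J}v_ly_l\Big\|_X^2\asymp N_k\sum_{l=k}^{k+J}v_l^2. \tag{11}$$

*Step 2: a node near the pole.* Define
$$w_l=\Big(\max\{0,\,1-(l-k)^2/J^2\}\Big)^2,\qquad g=\sum_{l\ge k}(2l+1)w_ld_l.$$
By (11), $\|g\|_X^2\asymp N_k\Lambda$. Summation by parts in (S7) gives $ug=\sum_{l=k}^{k+J}z_ld_l$, where
$$z_l=\beta_l(w_l-w_{l-1})-\beta_{l+1}(w_{l+1}-w_l).$$
We have $\beta_l\le l-k$ and $0\le\beta_{l+1}-\beta_l\le1$. The first and second differences of $w$ are $O((l-k+1)/J^2)$ and $O(J^{-2})$. So $|z_l|\lesssim(l-k+1)/J^2$, and (11) gives
$$\|ug\|_X^2\lesssim\frac{N_k}{J^4}\sum_{j=0}^J\frac{(j+1)^2}{k+j+1}\lesssim\frac{N_k}\Lambda.$$
Thus $\min_pu_p\le\|ug\|_X/\|g\|_X\lesssim1/\Lambda$, which is (a).

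*Step 3: counting nodes.* Summing (S7) gives
$$\beta_{l+1}(d_{l+1}-d_l)=-u\sum_{j=k}^l(2j+1)d_j,$$
so $|d_{l+1}-d_l|\le2(l+1)u$. Also $d_k=(1-u)^k\ge1-ku$.

Given $t$ as in (b), let $J'$ be the largest integer with $\Lambda':=J'(k+J')\le1/(6t)$. Then $1\le J'\le J$ and $\Lambda'\asymp1/t$. For $u\le t$ and $k\le l\le k+J'$, we have $d_l\ge1-3\Lambda't\ge1/2$. The function $\sum_{l=k}^{k+J'}(2l+1)d_l$ is therefore at least $\Lambda'/2$ at every node with $u_p\le t$. Its squared norm is $O(N_k\Lambda')$ by (11). Hence there are $O(N_k/\Lambda')=O(N_kt)$ such nodes. ∎

**Proof of Lemma 5.** Put $v=1-u$ and $\mu=\mu_{\rm rot}(X)$. By (S7), $d_j^{j,j}=v^j$ and $d_{j+1}^{j,j}=v^j(1-(2j+2)u)$. Let $\Phi_j=\|y_j^{j,j}\|_X^2=(2j+1)\sum_pv_p^{2j}$ and $\Psi_j=\max_{i\le j}\Phi_i$. Direct expansion gives
$$\Phi_{j+1}-\Phi_j=2\langle d_j^{j,j},d_{j+1}^{j,j}\rangle_X+\sum_pv_p^{2j}\big((2j+3)u_p^2-2u_p\big).$$
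Since $v^j(1+(j+1)u)^2\lesssim1$,
$$\sum_pv_p^{2j}\big(1+(j+1)u_p\big)^2\lesssim\sum_pv_p^{2\lfloor j/2\rfloor}\lesssim\frac{\Psi_j}{j+1}.$$
This bounds the squared norms of both columns in the inner product. It also bounds the last sum in the expansion from above by $O(\Psi_j/(j+1)^2)$. For $j\le B-2$ we conclude that
$$\Psi_{j+1}\le\Psi_j\Big(1+\frac{C\mu}{j+1}+\frac C{(j+1)^2}\Big).$$
Multiply these inequalities and use $\Psi_0=m$. ∎

## 9 Supplementary Materials

### 9.1 Pointwise Estimates

Put $b=|k|/(l+\frac12)$. The estimates stated in the introduction of [12] and proved in its Section 3, taken with $\epsilon=1/2$, give for all $|k|\le l$ and $x\in[-1,1]$
$$y_l^k(x)^2\lesssim\big(\gamma+|s^2-b^2|\big)^{-1/2},\qquad\gamma=\begin{cases}(1+|k|)^{4/3}(1+l)^{-2},&b\le1/2,\\(1+l)^{-1},&b>1/2.\end{cases} \tag{S1}$$
Since $sP_L'=\pm\sqrt{L(L+1)}\,d_L^1$, the cases $k=0,1$ contain the classical bounds
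$$|P_L|\lesssim(Ls)^{-1/2},\qquad|P_L'|\lesssim\frac Ls(Ls)^{-1/2}\qquad(L\ge1). \tag{S2}$$

### 9.2 Identities

The following are standard [14, 15]. A function whose order exceeds its degree in modulus is zero. The addition theorem, continued to imaginary azimuth, reads
$$\sum_{j=-l}^ld_l^j(x)^2e^{\sigma j}=P_l(x^2+s^2\cosh\sigma). \tag{S3}$$
The ladder relation in the order implies
$$s|(d_l^k)'|\le l\big(|d_l^{k-1}|+|d_l^{k+1}|\big). \tag{S4}$$
The relations in the degree are
$$\sqrt{l^2-k^2}\,d_{l-1}^k=lx\,d_l^k+s^2(d_l^k)', \tag{S5}$$
$$P_L-P_{L-1}=(1-x)P_L-\frac{s^2}LP_L',\qquad P_L'-P_{L-1}'=(1-x)P_L'+LP_L. \tag{S6}$$
For $k\ge0$ we have $d_l^{k,k}=(1-u)^kP_{l-k}^{(0,2k)}(x)$. With $\beta_k=0$ and $\beta_l=(l^2-k^2)/(2l)$ for $l>k$, the Jacobi three-term recurrence becomes
$$(2l+1)\,u\,d_l^{k,k}=\beta_l\big(d_l^{k,k}-d_{l-1}^{k,k}\big)-\beta_{l+1}\big(d_{l+1}^{k,k}-d_l^{k,k}\big). \tag{S7}$$

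### 9.3 Partial Coloring and Concentration

**(S8) Partial coloring.** Let $z_0\in[-1,1]^r$, and take finitely many $v_i\in\mathbb R^r$ and $\lambda_i\ge0$ with $\sum_ie^{-\lambda_i^2/16}\le r/16$. Then some $z\in[-1,1]^r$ has at least $r/2$ coordinates equal to $\pm1$ and satisfies $|\langle v_i,z-z_0\rangle|\le\lambda_i\|v_i\|_2$ for all $i$. This is [11, Theorem 4], with the approximation parameter sent to zero by compactness.

**(S9) Hoeffding's inequality.** If independent random variables $Y_p$ take values in intervals of lengths $r_p$, then for all $t>0$,
$$\mathbb P\Big(\Big|\sum_p(Y_p-\mathbb EY_p)\Big|>t\Big(\sum_pr_p^2\Big)^{1/2}\Big)\le2e^{-2t^2}.$$
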